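# Additional Variables Cannot Make Cold-Started, Fixed-Step ADMM Polynomial on Convex Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider the alternating direction method of multipliers (ADMM) that alternates between an equality constrained quadratic program (QP) and a projection onto a box. It can be applied to a given QP in many ways, because one may introduce states, slack variables and redundant inequalities, and rescale all of them. We construct strictly convex QPs with $n$ variables and $n$ sign constraints on which none of these choices gives a polynomial iteration count. For every extended formulation of the constraints, of any size, and all constant step-sizes, cold-started ADMM needs $2^{n^{\Omega(1)}}$ iterations in the worst case over the linear cost before the original variables stay within a tolerance $2^{-n^{\Theta(1)}}$ of the solution. This is within a factor polynomial in $n$ of the count attained by the classical step-size with no additional variables. We also show that some diagonal scaling always gives averaged iterates of accuracy $\epsilon$ in $O(\sqrt n/\epsilon^2)$ iterations, and that one redundant inequality removes the effect of the condition number in a two-variable example. The proof turns fast convergence into an approximate Lipschitz nonnegative factorization, which we rule out with tools from communication complexity.

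## I. Introduction

ADMM is widely used in model predictive control (MPC), where one Hessian and one set of constraints are shared by many QPs. Raghunathan and Di Cairano [1] split such QPs into an equality constrained QP and a projection. They proposed as step-size the geometric mean of the extreme eigenvalues of the reduced Hessian. Without equalities this gives the convergence factor $\sqrt\kappa/(1+\sqrt\kappa)$, where $\kappa$ is the condition number. With equalities the factor also depends on an angle between subspaces [2]. A central device in [1] is to introduce additional variables until only simple bounds remain. Since this is done offline, it is natural to ask how much can be gained by doing it optimally.

The known lower bounds do not answer this question. The tightness examples in [3]–[5] and the residual bounds in [6] concern a prescribed formulation. Oracle lower bounds [7] need a dimension at least as large as the number of iterations. Diagonal scaling is optimized in [4], and online adaptation of individual step-sizes is analyzed in [8]. The theory of extended formulations [9]–[12] does treat all choices of additional variables, but it bounds their number. It says nothing about the orthant, which needs none.

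In this paper we prove a lower bound over all formulations of the constraints, regardless of their size. For each large integer $t$ we construct a Hessian whose order $n$ is polynomial in $t$ and whose entries have $O(t)$ bits. On the resulting sign-constrained QPs, ADMM with box projections, constant step-sizes and a cold start needs at least $2^t/(20n)$ iterations to reach and keep the accuracy $2^{-42t}$. The error is measured on the original variables only. Hence no reformulation of this kind yields an iteration count polynomial in $n$, $\log\kappa$ and $\log(1/\epsilon)$. On these QPs the step-size of [1], with no additional variables, is optimal up to a factor polynomial in $n$.

The proof uses several existing ideas. The link between formulations and nonnegative factorizations is due to Yannakakis [9]. The functional in Lemma 3 is a derivative of a pseudo-expectation of Grigoriev's type [13]. Forcing large coefficients through a chain of equations is familiar in proof complexity [14], [15]. Lemma 4 is an $L^2$ version of the junta approximation theorems in [12], [16], and its proof follows [17], [18]. What is new is the reduction from ADMM to Lipschitz factorizations, and a metric in which the orthant has no such factorization with a moderate constant.

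Section II defines the formulations. Section III describes the algorithm and gives three upper bounds. Section IV derives the factorization, Section V constructs the QP, and Section VI proves the lower bound. Section VII interprets the results in MPC, and Section VIII concludes.

*Notation:* We write $\|x\|_H^2=x^THx$ and $\|c\|_*^2=c^TH^{-1}c$. Absolute values and the parts $x_\pm=\max(\pm x,0)$ are taken componentwise. The projection onto $\mathcal Y$ is $\mathbb P_{\mathcal Y}$. The falling factorial is $(k)_j=k(k-1)\cdots(k-j+1)$, and $\mathbb 1[\cdot]$ is an indicator. For a function $f$ on a finite set, $\|f\|_p$ is its $L^p$ norm under the uniform probability.

## II. QP Formulation

Fix $H\succ0$, with condition number $\kappa$, and consider the family

$$
\min_{x\in\mathbb R^n}\ \tfrac12x^THx+c^Tx\quad\text{s.t. } x\ge0, \tag{1}
$$

with parameter $c$. Let $x^*$ be the solution and $\nu^*=Hx^*+c\ge0$ the multiplier. Since $\langle x^*,\nu^*\rangle=0$, we have $\|x^*\|_H^2+\|\nu^*\|_*^2=\|c\|_*^2$.

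A *formulation* of (1) is a QP in any finite number of variables,

$$
\min_y\ \tfrac12y^TQy+q^Ty\quad\text{s.t. } Ay=0,\ y\in\mathcal Y, \tag{2}
$$

together with a matrix $C$ that recovers $x=Cy$. We make the following assumptions.

*Assumption 1:* The set $\mathcal Y$ is a product of closed intervals, possibly unbounded, each containing $0$.

*Assumption 2:* On the null space of $A$, the objective of (2) agrees with the one given by $Q=C^THC+Q_0$ and $q=C^Tc$, where $Q_0\succeq0$. The data $A,\mathcal Y,C,Q_0$ may depend on $H$ in any way, but not on $c$.

Only the values of the objective on the null space affect the algorithm, so we take $Q$ and $q$ to be of this form.

Every polyhedral extended formulation of the orthant fits (2), after adding slack variables and moving the origin to a feasible point above $x=0$. The term $Q_0$ allows for regularization and for quadratically softened constraints. We do not require (2) to be exactly equivalent to (1).

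## III. ADMM Algorithm

A constant step-size, or a different constant step-size for each coordinate, can be absorbed into a diagonal scaling of $y$. This produces another formulation. We may therefore write the iteration of [1] with unit step-size:

$$
\begin{aligned}
y^{k+1}&=\arg\min_{Ay=0}\ \tfrac12y^TQy+q^Ty+\tfrac12\|y-w^k-\lambda^k\|^2,\\
w^{k+1}&=\mathbb P_{\mathcal Y}(y^{k+1}-\lambda^k),\\
\lambda^{k+1}&=\lambda^k+w^{k+1}-y^{k+1}.
\end{aligned}\tag{3}
$$

The *cold start* is $w^0=\lambda^0=0$. Let $x^k=Cy^k$ and $\bar x^k=\frac1k\sum_{l=1}^kx^l$.

*Definition 1:* Let $K$ be a positive integer. A formulation *settles to accuracy $\epsilon$ in $K$ iterations* if, from the cold start, $\|x^k-x^*\|_H\le\epsilon$ for all $k>K$ and all $\|c\|_*\le1$. We use the same term if this holds with $\bar x^k$ in place of $x^k$.

Put $v^k=w^k-\lambda^k$ and $r^k=y^{k+1}-w^k$. The optimality conditions in (3) give

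$$
v^{k+1}=v^k+r^k,\qquad Qy^{k+1}+q-(\lambda^k-r^k)\ \perp\ \ker A, \tag{4}
$$

and, for each coordinate $j$,

$$
\lambda^k_j\,(w_j-w^k_j)\ge0\quad\text{for all } w\in\mathcal Y. \tag{5}
$$

The cold start also satisfies (5). The next lemma is the usual Lyapunov inequality [19], stated for two different parameters.

*Lemma 1:* Consider two runs of (3) whose initial points lie in $\mathcal Y$ and satisfy (5). Let $\Delta$ denote their difference, and let $\pi(\xi)=-\langle\xi,H\xi+\Delta c\rangle$. Then

$$
\tfrac12\|\Delta v^k\|^2+\sum_{l=1}^k\|\Delta y^l\|_{Q_0}^2-\sum_{l=0}^{k-1}\langle\Delta w^l,\Delta\lambda^l\rangle\le\tfrac12\|\Delta v^0\|^2+\sum_{l=1}^k\pi(\Delta x^l). \tag{6}
$$

Moreover, $\langle\Delta w^l,\Delta\lambda^l\rangle\le0$ and $\|\Delta w^l\|^2+\|\Delta\lambda^l\|^2\le\|\Delta v^l\|^2$.

*Proof:* The last two claims follow from (5). By (4),

$$
\begin{aligned}
\|\Delta y^{l+1}\|_{Q_0}^2-\pi(\Delta x^{l+1})
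&=\langle\Delta w^l+\Delta r^l,\ \Delta\lambda^l-\Delta r^l\rangle\\
&=\langle\Delta w^l,\Delta\lambda^l\rangle-\tfrac12\|\Delta v^{l+1}\|^2+\tfrac12\|\Delta v^l\|^2-\tfrac12\|\Delta r^l\|^2.
\end{aligned}
$$

Summing over $l$ proves (6). ∎

Suppose that (2) is equivalent to (1) and that $v^*$ is a fixed point. Taking the second run to be stationary at $v^*$ gives

$$
\sum_{l>k}\|x^l-x^*\|_H^2\le\tfrac12\|v^k-v^*\|^2. \tag{7}
$$

### A. Three Upper Bounds

The first bound is known [1], [3], [4]. We restate it for the cold start.

*Proposition 1:* With no additional variables and the step-size $\beta^*=\sqrt{\lambda_{\min}(H)\lambda_{\max}(H)}$, ADMM settles to accuracy $\epsilon\le1/2$ in $O(\sqrt\kappa\log(\kappa/\epsilon))$ iterations.

*Proof:* Here $y=\sqrt{\beta^*}\,x$, and $Q$ has its spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$. The iteration is

$$v^{k+1}=\tfrac12v^k+\tfrac12(I-Q)(I+Q)^{-1}|v^k|+\text{const},$$

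which contracts by the factor $\sqrt\kappa/(1+\sqrt\kappa)$. Also, $\|v^*\|^2=\beta^*\|x^*\|^2+\|\nu^*\|^2/\beta^*\le\sqrt\kappa\,\|c\|_*^2$. The claim follows from (7). ∎

The second bound shows that a superpolynomial lower bound is possible only at high accuracy. It uses the diagonal rounding of sign-invariant sets, as in [20].

*Proposition 2:* For every $H\succ0$, some diagonal scaling $y=Dx$ settles to accuracy $\epsilon$ in $\lceil\sqrt n/(2\epsilon^2)\rceil$ iterations, in the averaged sense.

*Proof:* Let $\mathcal B$ be the convex hull of all $x'$ such that $|x'|\le x$ for some $x\ge0$ with $\|x\|_H\le1$. This body is invariant under sign changes, and hence so is its maximal inscribed ellipsoid. By John's theorem there is a diagonal $D\succ0$ with

$$\{x:\|Dx\|\le n^{-1/4}\}\subseteq\mathcal B\subseteq\{x:\|Dx\|\le n^{1/4}\}.$$

The second inclusion gives $\|Dx^*\|\le n^{1/4}\|x^*\|_H$. Since $\langle\nu^*,\cdot\rangle\le\|\nu^*\|_*$ on $\mathcal B$, the first gives $\|D^{-1}\nu^*\|\le n^{1/4}\|\nu^*\|_*$. Thus $\|v^*\|^2\le\sqrt n\,\|c\|_*^2$. The claim follows from (7) and convexity. ∎

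The third bound shows that additional variables can help at every accuracy. Let $n=2$ and

$$x^THx=x_1^2+x_2^2+\gamma(x_1+x_2)^2,\qquad\gamma\ge1.$$

Then $\kappa=1+2\gamma$. No diagonal scaling reduces $\kappa$, because the two diagonal entries of $H$ are equal.

*Proposition 3:* For this $H$, the formulation $y=(x_1,\,x_2,\,\sqrt\gamma(x_1+x_2))\ge0$ satisfies, from the cold start,

$$\|x^{k+1}-x^*\|_H\le5\,(2/3)^k\,\|c\|_*\quad\text{for all }\gamma\ge1.$$

*Proof:* The null space of $A$ has unit normal $\hat a=(\sqrt\gamma,\sqrt\gamma,-1)/\sqrt\kappa$, with $\hat a_1^2=\hat a_2^2\ge1/3$. On it the objective is $\frac12\|y-p\|^2$ up to a constant, where $p\perp\hat a$ and $\|p\|=\|c\|_*$. Hence

$$y^{k+1}=\tfrac12\big(p+(I-\hat a\hat a^T)|v^k|\big).$$

By induction, $v^k=\tau_kp+\xi_k\hat a$, where $\tau_k=1-2^{-k}$, $\xi_0=\xi_1=0$, and for $k\ge1$

$$\xi_{k+1}=\xi_k-\tau_k\,\varphi(\xi_k/\tau_k),\qquad\varphi(\xi)=\langle\hat a,(p+\xi\hat a)_+\rangle.$$

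The function $\varphi$ is piecewise linear with slopes in $[0,1]$, and it is unbounded in both directions. Let $\xi^*$ be its zero nearest to $0$. Then $v^*=p+\xi^*\hat a$ is a fixed point.

Strictly between $0$ and $\xi^*$, one of the first two coordinates of $p+\xi\hat a$ is positive. If $\xi^*<0$, this follows from $\varphi(\xi)>0$. If $\xi^*>0$, then $\varphi(0)<0$, so $p_3>0$, and therefore $p_1+p_2>0$. The slope of $\varphi$ on this interval is thus at least $1/3$. In particular, $|\xi^*|\le3\|p\|$.

By induction $\xi_k$ lies between $0$ and $\tau_k\xi^*$, and

$$|\xi_{k+1}-\xi^*|\le\tfrac23|\xi_k-\xi^*|+\tfrac13\,2^{-k}|\xi^*|.$$

This gives $|\xi_k-\xi^*|\le3(2/3)^k|\xi^*|$, and so $\|v^k-v^*\|\le10(2/3)^k\|p\|$. Finally, $\|x^{k+1}-x^*\|_H\le\frac12\|v^k-v^*\|$ by the formula for $y^{k+1}$. ∎

## IV. From Convergence to Factorization

We now show that no such remedy exists in general. The proof has the following steps:

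- a formulation that settles quickly yields an approximate Lipschitz factorization of $\langle x,\nu\rangle$ on the orthant (Lemma 2);
- a system of local tests implies a certain identity, but only through exponentially large coefficients (Lemma 3);
- for a suitable $H$, the factorization would derive this identity with small coefficients (Lemma 4 and Theorem 1).

*Lemma 2:* Suppose Assumptions 1–2 hold and the formulation settles to accuracy $\epsilon=\sigma^2$ in $K$ iterations, where $1/\sigma\ge8$ is an integer. Then there are vectors $s(x)$ and $\ell(\nu)$, defined for $x,\nu\ge0$ with $\|x\|_H\le1$ and $\|\nu\|_*\le1$, such that:

(i) $\|s(x)-s(x')\|^2\le K(\|x-x'\|_H^2+8\epsilon)$ and $\|\ell(\nu)-\ell(\nu')\|^2\le K(\|\nu-\nu'\|_*^2+8\epsilon)$;

(ii) $|\langle s(x),\ell(\nu)\rangle-\langle x,\nu\rangle|\le8\sigma$;

(iii) $\langle|s(x)|,|\ell(\nu)|\rangle\le\langle x,\nu\rangle+9\sigma$.

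*Proof:* Let $T=K/\sigma$. Write $\bar w,\bar\lambda,\bar r$ for averages over $0\le k<T$, and $\bar y,\bar x$ for averages over $1\le k\le T$.

The parameter $c=-Hx$ has solution $x$ and multiplier $0$. Let $s(x)$ be $\bar w$ for this run. The parameter $c=\nu$ has solution $0$ and multiplier $\nu$. Let $\ell(\nu)$ be $\bar\lambda$ for this run.

Compare two runs of the same kind, or compare either kind with the run for $c=0$, which stays at the origin. In each case $\langle\Delta x^*,\Delta\nu^*\rangle=0$. Hence $\pi(\Delta x^*)=0$ and $\|2H\Delta x^*+\Delta c\|_*=\|\Delta c\|_*$, which give

$$
\pi(\Delta x^*+e)\le\|e\|_H\|\Delta c\|_*-\|e\|_H^2\le\tfrac14\|\Delta c\|_*^2. \tag{8}
$$

After iteration $K$ we may use (8) with $\|e\|_H\le2\epsilon$. For $k\le T$, the right-hand side of (6) is therefore at most

$$
K\left(\tfrac14\|\Delta c\|_*^2+2\sigma\|\Delta c\|_*\right). \tag{9}
$$

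In the averaged case the same bound follows from $\sum_{l\le k}\pi(\Delta x^l)\le k\,\pi(\Delta\bar x^k)$, since $\pi$ is concave. Thus $\|\Delta v^k\|^2\le K(\|\Delta c\|_*^2+8\epsilon)$, and averaging proves (i).

For the comparison with $c=0$, the bound (9) is at most $K/2$. Since $\bar r=v^T/T$, where the superscript is the iteration index, Lemma 1 gives

$$
\|\bar w\|,\|\bar\lambda\|\le\sqrt K,\qquad\|\bar r\|\le\frac{\sigma}{\sqrt K},\qquad\|\bar y\|_{Q_0}^2\le\frac\sigma2,\qquad-\frac1T\sum_{k<T}\langle w^k,\lambda^k\rangle\le\frac\sigma2. \tag{10}
$$

By (6) and concavity, $\pi(\bar x^K)\ge0$. Then (8) implies $\|\bar x^K-x^*\|_H\le1$. In both cases of Definition 1 it follows that $\|\bar x-x^*\|_H\le\sigma+\epsilon\le2\sigma$.

Now let unprimed quantities refer to $c=-Hx$, and primed ones to $c'=\nu$. Averaging (4) and pairing with $\bar y\in\ker A$ gives

$$\langle\bar x,H\bar x'+\nu\rangle+\bar y^TQ_0\bar y'=\langle\bar w+\bar r,\ \bar\lambda'-\bar r'\rangle.$$

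The first term differs from $\langle x,\nu\rangle$ by at most $4\sigma+4\sigma^2$. By (10), the terms involving $Q_0$, $\bar r$ or $\bar r'$ contribute at most $\frac52\sigma+\sigma^2$. This proves (ii).

Finally, apply (5) to the primed run with $w=\bar w\in\mathcal Y$. This gives

$$\bar w_j\bar\lambda'_j\ge\frac1T\sum_{k<T}w'^{\,k}_j\lambda'^{\,k}_j.$$

The right-hand sides are nonpositive, and by (10) their sum over $j$ is at least $-\sigma/2$. Hence $\sum_j|\bar w_j\bar\lambda_j'|\le\langle\bar w,\bar\lambda'\rangle+\sigma$, which proves (iii). ∎

## V. Construction of the QP

Throughout, $t$ is a sufficiently large integer and

$$m=t^2,\qquad d=\lceil t/\log_2t\rceil,\qquad L=t^{200}.$$

In particular, $16d^2\le m$ and $2^t\le t^d\le4^t$.

### A. A System of Local Tests

Take disjoint vertex sets $V_1,\dots,V_t$, with $|V_1|=m$ and $|V_i|=3m$ for $i\ge2$. Let $N$ be the total number of vertices. There are edges of types $0,\dots,t$:

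- type $0$: the singletons $(a)$ with $a\in V_1$;
- type $i$, for $1\le i<t$: the ordered triples $(a,b,b')$ with $a\in V_i$ and distinct $b,b'\in V_{i+1}$;
- type $t$: the singletons $(a)$ with $a\in V_t$.

Let $E_a$ be the set of edges containing $a$. Then $|E_a|\le t^5$ and $2N+1\le t^4$.

An *assignment* $z\in\mathcal Z=\prod_aE_a$ lets each vertex point to one of its edges. It is *valid* if it describes a partition of the vertices into edges, none of type $0$. Valid assignments exist, and each has exactly $m$ edges of every type $1,\dots,t$.

We define *tests* $\psi:\mathcal Z\to\{-1,0,1\}$. Each $a\in V_1$ gives the level-$0$ test $\mathbb 1[z_a=(a)]$. Each edge $e=(a,b,b')$ of type $i$ gives the two level-$i$ tests

$$\mathbb 1[z_b=e]-\mathbb 1[z_a=e],\qquad\mathbb 1[z_{b'}=e]-\mathbb 1[z_a=e].$$

There are at most $t^9$ tests. Each reads at most two vertices and vanishes on valid assignments.

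Let $n_i(z)$ be the number of vertices of $V_i$ that point to an edge of type $i$. Let $\Psi_i$ be the sum of the level-$i$ tests. Counting pointers gives, for every $z$,

$$n_1=m-\Psi_0,\qquad n_{i+1}=3m-2n_i-\Psi_i\quad(1\le i<t).$$

Give each level-$i$ test the weight $\omega_\psi=(-2)^{t-1-i}$. Solving the recursion yields

$$
\Phi(z):=m-n_t(z)=\sum_\psi\omega_\psi\,\psi(z). \tag{11}
$$

Thus $|\Phi|\le2m$, although the weights are exponentially large. The next lemma shows that large weights cannot be avoided.

A *conical junta* is a finite sum of nonnegative functions on $\mathcal Z$, each depending on at most $2d$ coordinates. Let $\mu_0$ be the uniform distribution on valid assignments. For a distribution $\mu$, write $\mu(G)$ for the expectation of $G$.

*Lemma 3:* There are a probability distribution $\mu_1$ on $\mathcal Z$ and a linear functional $W$ on functions $G:\mathcal Z\to\mathbb R$ such that:

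(i) $W(\Phi)=1$;

(ii) $|W(G)|\le\mu_0(G)+2^{2-t}\mu_1(G)$ for every conical junta $G$;

(iii) $|W(G)|\le2t^{8d}\|G\|_\infty$ for every $G$.

*Proof:* For real $h$, put $k_0=h$ and $k_i=m-(-2)^{i-1}h$ for $1\le i\le t$. Then

$$
k_1+k_0=|V_1|,\qquad k_i+2k_{i-1}=|V_i|\quad(i\ge2). \tag{12}
$$

Let $F$ be a set of at most $2d$ pairwise disjoint edges. Suppose it has $j_i$ edges of type $i$ and covers $o_i$ vertices of $V_i$. Define

$$\phi_h(F)=\prod_{i=0}^t(k_i)_{j_i}\Big/\prod_{i=1}^t(|V_i|)_{o_i}.$$

A sample from $\mu_0$ is obtained by permuting each $V_i$ at random in a fixed valid assignment. Hence $\phi_0(F)$ is the $\mu_0$-probability that all edges of $F$ are used.

*Consistency.* Suppose $|F|<2d$ and $a\in V_i$ is not covered by $F$. Sum $\phi_h(F\cup\{e\})$ over the edges $e\in E_a$ disjoint from $F$. The edges of type $i$ contribute

$$\phi_h(F)\,\frac{k_i-j_i}{|V_i|-o_i}.$$

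Those of type $i-1$ contribute

$$\phi_h(F)\,\frac{2(k_{i-1}-j_{i-1})}{|V_i|-o_i},$$

with the factor $2$ omitted if $i=1$. By (12), the total is $\phi_h(F)$.

For a vertex set $I$ with $|I|\le2d$ and $\zeta\in\prod_{a\in I}E_a$, let $F=\{\zeta_a:a\in I\}$. Define

$$W_I(\zeta)=(-2)^{1-t}\,\frac{\partial\phi_h(F)}{\partial h}\Big|_{h=0}$$

if the edges of $F$ are pairwise disjoint, and $W_I(\zeta)=0$ otherwise. If a vertex $a\notin I$ is covered by $F$, only one extension of $\zeta$ to $a$ keeps the edges disjoint, and it leaves $F$ unchanged. Together with the preceding identity, this shows that the signed measures $W_I$ are consistent under taking marginals.

*Domination.* Obtain $\mu_1$ from $\mu_0$ by replacing each $z_a$, $a\in V_1$, with $(a)$, independently with probability $\vartheta=4d/m$. We claim that

$$
|W_I(\zeta)|\le\mu_0(z_I=\zeta)+2^{2-t}\mu_1(z_I=\zeta). \tag{13}
$$

We may assume that the edges of $F$ are disjoint. If $j_0=0$, logarithmic differentiation gives

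$$|W_I(\zeta)|\le\phi_0(F)\sum_{i\ge1}\sum_{l<j_i}\frac1{m-l}\le\frac{4d}m\,\phi_0(F)\le\mu_0(z_I=\zeta).$$

If $j_0\ge1$, let $F'$ be $F$ without its type-$0$ edges. The factor $(h)_{j_0}$ vanishes at $h=0$, so

$$|W_I(\zeta)|=2^{1-t}\,\frac{(j_0-1)!}{(m-j_1)_{j_0}}\,\phi_0(F')\le2^{1-t}\vartheta^{j_0}\phi_0(F').$$

On the other hand,

$$\mu_1(z_I=\zeta)\ge\vartheta^{j_0}(1-\vartheta)^{2d}\phi_0(F')\ge\tfrac12\vartheta^{j_0}\phi_0(F').$$

This proves (13).

*Extension.* Fix $z^0\in\mathcal Z$. For any $G$, let

$$G_I(z)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\,G(z_J,z^0_{J^c}),\qquad W(G)=\sum_{|I|\le2d}W_I(G_I).$$

Suppose $G$ depends only on a set $I_0$ with $|I_0|\le2d$. Then $G=\sum_{I\subseteq I_0}G_I$ and all other $G_I$ vanish. By consistency, $W(G)=W_{I_0}(G)$. Thus (ii) follows from (13).

We have $W(1)=0$ and $W(\mathbb 1[z_a=(a)])=-1/(3m)$ for $a\in V_t$. This gives (i).

Finally, $\|G_I\|_\infty\le2^{|I|}\|G\|_\infty$, and each $W_I$ has total variation at most $2$ by (13). Hence $|W(G)|\le2(2N+1)^{2d}\|G\|_\infty$, which gives (iii). ∎

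### B. The Hessian

We share each assignment between a primal and a dual vector. A *table* $\theta$ has an entry $\theta_{a,i}\in E_a$ for each vertex $a$ and each $i\in\{1,\dots,L\}$. A *selector* $\iota$ chooses an index $\iota_a\in\{1,\dots,L\}$ for each vertex. Together they determine the assignment $\theta[\iota]=(\theta_{a,\iota_a})_a$. When random, $\theta$ and $\iota$ are uniform and independent.

The QP has one variable for each pair $(\psi,\alpha)$, where $\psi$ is a test and $\alpha$ chooses an index for each vertex read by $\psi$. Thus $t^{400}\le n\le t^{409}$. Define

$$x(\iota)_{\psi,\alpha}=\omega_\psi\,\mathbb 1[\iota\text{ agrees with }\alpha],\qquad\nu(\theta)_{\psi,\alpha}=\psi(\theta[\alpha]).$$

By (11),

$$
\langle x(\iota),\nu(\theta)\rangle=\Phi(\theta[\iota]),\qquad\langle|x(\iota)|,|\nu(\theta)|\rangle=0\ \text{ if }\theta[\iota]\text{ is valid}. \tag{14}
$$

The Hessian is

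$$
H=4^{-t}I+\mathbb E\big[\nu(\theta)\nu(\theta)^T\big]. \tag{15}
$$

Each entry of $H$ involves at most four table entries, so it is a rational number with $O(t)$ bits. The eigenvalues of $H$ lie in $[4^{-t},\,n+4^{-t}]$, so $\kappa\le1+4^tn$.

The vectors just defined are short in the metric of $H$:

$$
\begin{aligned}
\|x(\iota)\|_H^2&=4^{-t}\|x(\iota)\|^2+\mathbb E\,\Phi^2\le t^9+4m^2\le n,\\
\mathbb E\|\nu(\theta)\|_*^2&=\operatorname{tr}\big(H^{-1}\,\mathbb E[\nu\nu^T]\big)\le n.
\end{aligned}\tag{16}
$$

For their positive and negative parts, the eigenvalue bounds and $n\le2^t$ give the weaker estimates

$$
\|x(\iota)_\pm\|_H\le4^t,\qquad\|\nu(\theta)_\pm\|_*\le4^t. \tag{17}
$$

## VI. Iteration Lower Bound

For real functions $f(\iota)$ and $g(\theta)$, define a function on $\mathcal Z$ by

$$[f,g](z)=\mathbb E\big(f(\iota)g(\theta)\ \big|\ \theta[\iota]=z\big).$$

We use Bonami's inequality [21, Theorem 9.21]: a multilinear polynomial $P$ of degree at most $k$ in independent uniform signs satisfies $\|P\|_p\le(p-1)^{k/2}\|P\|_2$ for $p\ge2$.

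*Lemma 4:* Let $f,g\ge0$. Then:

(i) $\|[f,g]\|_\infty\le2\sqrt{\|f\|_1\|f\|_2}\,\|g\|_2\le2\|f\|_2\|g\|_2$;

(ii) there is a conical junta $G$ with $\|[f,g]-G\|_\infty\le3t^{-10d}\|f\|_2\|g\|_2$.

*Proof:* Put $\rho=L^{-1/4}=t^{-50}$. For fixed $z$, the variables

$$\chi_{a,i}=|E_a|\,\mathbb 1[\theta_{a,i}=z_a]-1$$

are independent, have mean zero and are bounded by $t^5$. For a vertex set $J$ and $\alpha\in\{1,\dots,L\}^J$, let $\chi_{J,\alpha}=\prod_{a\in J}\chi_{a,\alpha_a}$ and $f_J(\alpha)=\mathbb E\big(f\,\mathbb 1[\iota_J=\alpha]\big)$. Then

$$
[f,g](z)=\mathbb E\Big(fg\prod_a(1+\chi_{a,\iota_a})\Big)=\sum_J\mathbb E\Big(g\sum_\alpha f_J(\alpha)\chi_{J,\alpha}\Big). \tag{18}
$$

For fixed $J$ the functions $\chi_{J,\alpha}$ are orthogonal, with norms at most $t^{5|J|}$. The Euclidean norm of the vector $f_J$ is at most $\|f\|_1$, and also at most $\rho^{2|J|}\|f\|_2$. It is therefore at most their geometric mean. By Cauchy–Schwarz, (18) is at most

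$$(1+t^5\rho)^N\sqrt{\|f\|_1\|f\|_2}\,\|g\|_2.$$

This proves (i).

For (ii) we split $f$ into pieces. Start with $f'=f$. While $f'\ne0$, choose $(I,\alpha)$ with $|I|$ as large as possible subject to

$$\mathbb E\big(f'\,\mathbb 1[\iota_I=\alpha]\big)\ge\rho^{|I|}\|f'\|_1.$$

The empty set always qualifies. If $|I|>d$, stop. Otherwise remove the piece $f'\,\mathbb 1[\iota_I=\alpha]$ from $f'$. The support of $f'$ shrinks at each step, so the process ends.

If it stops with $|I|>d$, the left-hand side above is at most $\rho^{2|I|}\|f\|_2$. Hence the remainder satisfies $\|f'\|_1\le\rho^d\|f\|_2$. By (i), it contributes at most $2t^{-25d}\|f\|_2\|g\|_2$ to $[f,g]$.

Now consider one piece, normalized to have mean $1$. It is the density of a distribution $P$ on selectors. Under $P$ we have $\iota_I=\alpha$. The maximality of $I$ gives

$$P(\iota_J=\alpha')\le\rho^{|J|}\quad\text{for all }J\text{ disjoint from }I\text{ and all }\alpha'.$$

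As in (18), the piece contributes $\sum_{J\cap I=\emptyset}\Gamma_J(z)$, where

$$\Gamma_J=\mathbb E(\tilde g\,\Pi_J),\qquad\tilde g=g\prod_{a\in I}(1+\chi_{a,\alpha_a})\ge0,\qquad\Pi_J=\sum_{\alpha'}P(\iota_J=\alpha')\,\chi_{J,\alpha'}.$$

The function $\Gamma_J$ depends only on $z_{I\cup J}$. Also, $\Gamma_\emptyset=\|\tilde g\|_1\le\|\tilde g\|_2\le t^{5d}\|g\|_2$.

Given $\theta$, draw independent signs with conditional means $t^{-5}\chi_{a,i}$. Unconditionally, these signs are independent and uniform. Since $\Pi_J$ is multilinear, Jensen's inequality and Bonami's inequality with $p=t^2$ give

$$\|\Pi_J\|_p\le\big(t^5\sqrt{p\rho}\,\big)^{|J|}=t^{-19|J|}.$$

For the conjugate exponent $p'$, interpolation gives

$$\|\tilde g\|_{p'}\le\|\tilde g\|_1^{1-2/p}\|\tilde g\|_2^{2/p}\le4\max\big(\|\tilde g\|_1,\ 2^{-p}\|\tilde g\|_2\big)\le4(\Gamma_\emptyset+\tau),$$

where $\tau=t^{-10d}\|g\|_2$. Here we used $t^{15d}\le2^p$. By Hölder's inequality,

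$$|\Gamma_J|\le b_J(\Gamma_\emptyset+\tau),\qquad b_J=4t^{-19|J|}.$$

Since $N\le t^4$, we have $\sum_{J\ne\emptyset}b_J\le1$. Therefore

$$\tau+\sum_{|J|\le d}\Gamma_J=\Big(1-\sum_{1\le|J|\le d}b_J\Big)(\Gamma_\emptyset+\tau)+\sum_{1\le|J|\le d}\big(\Gamma_J+b_J(\Gamma_\emptyset+\tau)\big)$$

is a conical junta. The omitted terms satisfy

$$\sum_{|J|>d}|\Gamma_J|\le8t^{-15(d+1)}\cdot2t^{5d}\|g\|_2\le\tau.$$

Each normalized piece is thus approximated within $2\tau$. The means of the pieces sum to at most $\|f\|_1\le\|f\|_2$. Adding the contribution of the remainder proves (ii). ∎

We can now prove the lower bound.

*Theorem 1:* Let $t$ be sufficiently large, and let $H$ be the matrix (15), of order $n\le t^{409}$. Suppose a formulation of (1) satisfies Assumptions 1–2. If ADMM with constant step-sizes settles from the cold start to accuracy $\epsilon=2^{-42t}$ in $K$ iterations, then

$$K\ge\frac{2^t}{20n}.$$

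*Proof:* Apply Lemma 2 with $\sigma=2^{-21t}$. Put $R=4^t$. By (17) we may define the vector-valued functions

$$f(\iota)=R\big[s(x(\iota)_+/R)-s(x(\iota)_-/R)\big],\qquad g(\theta)=R\big[\ell(\nu(\theta)_+/R)-\ell(\nu(\theta)_-/R)\big].$$

By Lemma 2(i) and (16),

$$\mathbb E\|f\|^2\le\Lambda,\qquad\mathbb E\|g\|^2\le\Lambda,\qquad\text{where }\Lambda=2Kn.$$

Let $\eta=36\sigma R^2=36\cdot2^{-17t}$. Expand the product of $f$ and $g$ into four terms, and use Lemma 2(ii), (iii) and (14). This gives

$$
|\langle f(\iota),g(\theta)\rangle-\Phi(\theta[\iota])|\le\eta,\qquad\langle|f(\iota)|,|g(\theta)|\rangle\le\eta\ \text{ if }\theta[\iota]\text{ is valid}. \tag{19}
$$

Let $f_j,g_j$ denote the components of $f,g$, and define

$$U_+=\sum_j\big([f_{j,+},g_{j,+}]+[f_{j,-},g_{j,-}]\big),\qquad U_-=\sum_j\big([f_{j,+},g_{j,-}]+[f_{j,-},g_{j,+}]\big).$$

By (19), $\|U_+-U_--\Phi\|_\infty\le\eta$ and $\mu_0(U_++U_-)\le\eta$.

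Cauchy–Schwarz gives $\sum_j\|f_j\|_2\|g_j\|_2\le\Lambda$, regardless of the number of components. Lemma 4(i) then gives $U_++U_-\le2\Lambda$ everywhere. Since $\|f_{j,+}\|_2+\|f_{j,-}\|_2\le\sqrt2\,\|f_j\|_2$, and likewise for $g_j$, Lemma 4(ii) gives conical juntas $G_\pm$ with

$$\|U_+-G_+\|_\infty+\|U_--G_-\|_\infty\le\delta:=6t^{-10d}\Lambda.$$

Now apply Lemma 3:

$$
\begin{aligned}
1=W(\Phi)&\le|W(G_+)|+|W(G_-)|+2t^{8d}(\eta+\delta)\\
&\le(\eta+\delta)+2^{2-t}(2\Lambda+\delta)+2t^{8d}(\eta+\delta)\\
&\le3t^{8d}(\eta+\delta)+2^{3-t}\Lambda.
\end{aligned}
$$

Since $2^t\le t^d\le4^t$, it follows that

$$1\le108\cdot2^{-t}+(8+18\cdot2^{-t})\,2^{-t}\Lambda.$$

For large $t$ this gives $\Lambda\ge2^t/10$, and the claim follows. ∎

*Corollary 1:* Under the hypotheses of Theorem 1,

$$K\ge2^{n^{1/410}},\qquad K\ge\epsilon^{-1/43},\qquad K\ge\frac{\sqrt\kappa}{30\,n^{3/2}}.$$

In particular, no choice of formulations satisfying Assumptions 1–2 settles in a number of iterations polynomial in $n$, $\log\kappa$ and $\log(1/\epsilon)$ for all $H$.

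*Proof:* The three bounds follow from $n\le t^{409}$, $\epsilon=2^{-42t}$ and $\kappa\le1+4^tn$, for large $t$. The quantities $n$, $\log\kappa$ and $\log(1/\epsilon)$ are all bounded by polynomials in $t$. ∎

For this $H$ and this accuracy, Proposition 1 gives $O(t\sqrt n\,2^t)$ iterations. Theorem 1 is therefore tight within a factor $O(t\,n^{3/2})$. For general $H$, Proposition 2 and Corollary 1 together show that once the dependence on $\kappa$ is removed and that on $n$ is kept polynomial, a power of $1/\epsilon$ is both sufficient and necessary.

## VII. Model Predictive Control

Both the example and the lower bound arise in MPC with input constraints only.

The Hessian in Proposition 3 belongs to a scalar integrator with horizon two, nonnegative inputs and terminal weight $\gamma$. The additional variable is the scaled change of the state over the horizon. Imposing the redundant constraint that this change is nonnegative makes the cold-start convergence bound independent of the weight.

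For the lower bound, take $H$ from (15), $\varrho=4^{-t}/2$ and $B=(H-\varrho I)^{1/2}$. With current state $\xi_0$, consider the horizon-one problem

$$\min_{\xi_1,u_0}\ \tfrac12\|\xi_1\|^2+\tfrac\varrho2\|u_0\|^2\quad\text{s.t. }\xi_1=\xi_0+Bu_0,\ \ u_0\ge0.$$

Eliminating $\xi_1$ gives (1) with $c=B\xi_0$. Since $B$ is invertible, $c$ ranges over all of $\mathbb R^n$.

The formulation of [1], which keeps the states, satisfies Assumptions 1–2 in the variables $y=(\xi_1-\xi_0,u_0)$. The cold start is then the free response with zero multipliers. Theorem 1 applies to this formulation, and to every further extension of it that satisfies those assumptions. It also applies when the inputs have upper bounds that are inactive for $\|c\|_*\le1$, because Lemma 2 uses only the accuracy of the iterates.

## VIII. Conclusion

We have shown that additional variables can remove the effect of conditioning in a two-variable QP, but cannot give cold-started, fixed-step ADMM with box projections a polynomial iteration count on all sign-constrained QPs. On the QPs constructed here, the step-size of [1] on the original variables is optimal over all formulations satisfying Assumptions 1–2, up to a factor polynomial in the dimension.

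The result is asymptotic, and we have not optimized its exponents. It concerns the iteration rather than the difficulty of the QPs, since the parameters used in Lemma 2 have solutions that are either unconstrained or zero. It requires the accuracy to persist after iteration $K$. It does not cover step-sizes that change during the run, as in [8], initial guesses computed from $c$, as in the experiments of [1], or projections onto sets other than boxes.

Two questions remain open. One is whether the lower bound can be raised to $2^{\Omega(n)}$. The other is whether, for each fixed $n$, every Hessian admits a formulation whose cold-start linear rate is independent of $\kappa$, as in Proposition 3.
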